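\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\textbf{Spectral gaps and the exact Wasserstein rate\\ of random walks on compact Lie groups}}

\vspace{5mm}

{\footnotesize \textbf{Keywords:} Lie group, optimal transportation, spectral gap,\\ Hecke operator, regular tree, R\'enyi entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A random walk with a spectral gap on a compact Lie group approaches the Haar measure exponentially fast in the Wasserstein metric $W_p$. We ask what the true exponent is. For symmetric walks in dimension $d\ge3$ we prove an explicit bound in terms of the gap, which improves the known rate for $W_2$ by an exponential factor. The walks of Lubotzky, Phillips and Sarnak on $\mathrm{SO}(3)$ attain our exponent for all $1\le p\le\infty$. For these walks we find the exact order of $W_p$ for every $p$, and an asymptotic formula with an explicit constant for $p\ge 3/2$. The answer is governed by a R\'enyi entropy, and has phase transitions at $p=3/2$ and $p=3$. We also determine, up to constant factors, the largest $W_p$ distance to the Haar measure that a given norm of the Markov operator allows.
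\end{abstract}

\section{Introduction}

Let $G$ be a compact, connected Lie group of dimension $d\ge3$, with a bi-invariant Riemannian metric scaled so that $\Vol(G)=1$. For a probability measure $\nu$ on $G$, let $q(\nu)$ be the norm of convolution by $\nu$ on the mean zero functions in $L^2(G)$. Borda \cite[Theorem 7]{B3} proved that\footnote{We write $A\ll B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if $A\ll B\ll A$. The constant $C$ may depend on $G$, on the exponents involved, and on the parameter $\ell$ below. As usual, $A\sim B$ means $A/B\to1$.}
\begin{equation}\label{borda}
W_2(\nu,\Vol)\ll q(\nu)^{2/d},\qquad\text{and hence}\qquad W_2(\nu^{*n},\Vol)\ll q(\nu)^{2n/d},
\end{equation}
extending his earlier work on $W_1$ \cite{B1}. For $2<p<\infty$, the recent smoothing inequalities of Borda and Cuenin \cite[Theorem 4]{BC} lead to the same bounds for $W_p$ with $2/d$ replaced by $p/((p-1)d)$. On tori, precise polynomial rates are known for certain finitely supported walks \cite{B2}. We know of no asymptotic formula for a finitely supported walk on a noncommutative $G$, and whether the exponential rate in \eqref{borda} is the right one does not seem to have been asked.

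For symmetric walks it never is. Given a real $\ell>1$, put $d'=d/(d-1)$ and
\[
\tau_s=\frac{\ell^{1/s}+\ell^{1-1/s}}{\ell+1},\qquad
\gamma_p=\begin{cases}
\tau_{d'} & \text{if } 1\le p\le d',\\
\tau_{1+p/d}^{1/p+1/d} & \text{if } d'\le p\le d,\\
\tau_2^{1/p+1/d} & \text{if } d\le p\le\infty .
\end{cases}
\]
Every number in $(0,1)$ equals $\tau_2=2\sqrt\ell/(\ell+1)$ for exactly one $\ell>1$. When $\ell$ is an integer, $\tau_s$ is the $L^s$ spectral radius of the simple random walk on the $(\ell+1)$-regular tree.

\begin{thm}\label{symmetric}
Let $\nu$ be a symmetric probability measure on $G$ with $q(\nu)\le 2\sqrt\ell/(\ell+1)$. Then for all $1\le p\le\infty$,
\[ \limsup_{n\to\infty} W_p(\nu^{*n},\Vol)^{1/n}\le\gamma_p . \]
\end{thm}

\noindent Since $\log\tau_s$ is strictly convex in $1/s$ and $\tau_1=1$, we have $\gamma_p<\tau_2^{2/d}$ for all $p<d$. For $p\ge d$, the measure $\tau_2\delta_e+(1-\tau_2)\Vol$ gives equality in Theorem \ref{symmetric}, because an atom of mass $m$ forces $W_p\gg m^{1/p+1/d}$.

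Our main result shows that equality occurs in the other two ranges as well. Let $\ell\equiv1\pmod 4$ be a prime. There are $\ell+1$ integer quaternions with $x_0^2+x_1^2+x_2^2+x_3^2=\ell$ whose real part $x_0$ is odd and positive. Let $\nu_\ell$ be the uniform measure on the corresponding symmetric set of rotations in $\mathrm{SO}(3)$. Lubotzky, Phillips and Sarnak \cite{LPS} proved that these rotations are free generators of a free group together with their inverses, and that $q(\nu_\ell)=2\sqrt\ell/(\ell+1)$. Set
\[ Z_n(s)=\sum_g\nu_\ell^{*n}(\{g\})^s . \]

\begin{thm}\label{main}
Let $G=\mathrm{SO}(3)$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $1\le p<3/2$, then $W_p(\nu_\ell^{*n},\Vol)\asymp Z_n(3/2)^{2/3}$.
\item[(ii)] If $p=3/2$, then
\[ W_p^p(\nu_\ell^{*n},\Vol)\sim\frac{\kappa n}{6\sqrt\pi}Z_n(3/2),\qquad
\kappa=\log\frac1{\tau_{3/2}}-\frac{\ell^{1/3}-1}{\ell^{1/3}+1}\cdot\frac{\log\ell}{3}>0 . \]
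\item[(iii)] If $3/2<p<\infty$, then
\[ W_p^p(\nu_\ell^{*n},\Vol)\sim c_pZ_n(1+p/3),\qquad
c_p=\Big(\frac3{4\pi}\Big)^{p/3}\int_0^\infty\big(x^{1/3}-(x-1)_+^{1/3}\big)^p\dd x . \]
\item[(iv)] We have $W_\infty^3(\nu_\ell^{*n},\Vol)\sim\frac3{4\pi}\max_g\nu_\ell^{*n}(\{g\})$.
\end{enumerate}
Consequently,
\[ \frac{W_p(\nu_\ell^{*n},\Vol)}{\gamma_p^n}\asymp\begin{cases}
n^{-1/6} & \text{if } 1\le p<3,\ p\ne3/2,\\
n^{1/2} & \text{if } p=3/2,\\
n^{-1/2} & \text{if } p=3,\\
n^{-1/2-3/(2p)} & \text{if } 3<p\le\infty .
\end{cases} \]
\end{thm}

For example, with an explicit constant $C$ given by (iii) and \eqref{Zsmall},
\[ W_2(\nu_5^{*n},\Vol)\sim Cn^{-1/6}\bigg(\frac{5^{3/5}+5^{2/5}}6\bigg)^{5n/6} . \]
Here $\gamma_2=0.791\ldots$, whereas \eqref{borda} gives $0.822\ldots$. The distance is not created by the typical positions of the walk. It comes from an exponentially unlikely event: the reduced word is much shorter than usual, so that the walk sits on an unusually heavy atom. The constant $c_p$ is the cost of absorbing a unit atom into the Lebesgue measure of $\mathbb R^3$. It is infinite for $p\le3/2$, where the atoms can no longer be treated separately. We do not know the asymptotic constant in (i). In the different setting of finite Ramanujan graphs, Lubetzky and Peres \cite{LP} used the walk on the tree to find the $L^p$ mixing times.

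Theorem \ref{symmetric} cannot be obtained by improving the first inequality in \eqref{borda}. That inequality is sharp on every group, and it remains true up to $p=d$, where a logarithm appears.

\begin{thm}\label{single}
For $0<q\le1/2$,
\[ \sup_{q(\nu)\le q}W_p(\nu,\Vol)\asymp\begin{cases}
q^{2/d} & \text{if } 1\le p<d,\\
q^{2/d}(\log(1/q))^{1/d} & \text{if } p=d,\\
q^{1/p+1/d} & \text{if } d<p\le\infty .
\end{cases} \]
\end{thm}

\noindent These exponents exceed $p/((p-1)d)$ for every $2<p<\infty$. Any measure supported on $N$ points has $W_p(\nu,\Vol)\gg N^{-1/d}$ by a volume argument. Those with $q(\nu)\ll N^{-1/2}$ are therefore quantizers of optimal order for all $p<d$, which was shown for $p\le2$ in \cite{B3}.

A natural point set that narrowly fails this hypothesis consists of the $N=(\ell+1)\ell^{k-1}$ reduced words of length $k$ in the rotations above. Its uniform measure $\nu_{\ell,k}$ has $q(\nu_{\ell,k})\asymp N^{-1/2}\log N$, see \cite{PP}. The logarithm turns out to cost nothing.

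\begin{thm}\label{words}
If $1\le p<3$, then $W_p(\nu_{\ell,k},\Vol)\asymp N^{-1/3}$.
\end{thm}

\noindent This strengthens, for these sets, the almost covering property studied in \cite{PS}. Some restriction on $p$ is needed. For even $k$ the set is known to miss a ball of radius $\gg N^{-1/4}$ (see the proof of Lemma \ref{count}), so the conclusion fails for $p>9$.

The proofs compare $W_p$ with the norm of the Markov operator on $L^{1+p/d}$. This is done in Section \ref{smoothingsection}. Theorems \ref{symmetric} and \ref{single} are proved in Section \ref{gapsection}, and Theorems \ref{main} and \ref{words} in Section \ref{lpssection}.

\section{Notation}

Let $\rho$ be the geodesic distance and $B(x,r)$ the open ball. For measures $\mu,\mu'$ of equal finite mass, $W_p(\mu,\mu')$ is the infimum of $\|\rho\|_{L^p(\vartheta)}$ over their couplings $\vartheta$. Adding the same measure to $\mu$ and $\mu'$ does not increase it. We identify a density $u$ with the measure $u\Vol$, and write $\|\cdot\|_s$ for the norm of $L^s(G,\Vol)$. Vector fields are viewed in the left-invariant frame, as functions with values in the Lie algebra $\mathfrak g$.

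For a signed measure $\sigma$, let $(\sigma*f)(x)=\int f(y^{-1}x)\dd\sigma(y)$. This operation commutes with $\nabla$, $\mathrm{div}$ and $\Delta$. Put $\sigma^0=\sigma-\sigma(G)\Vol$, and let $q_s(\sigma)$ be the norm of $f\mapsto\sigma^0*f$ on complex $L^s$. Thus $q(\sigma)=q_2(\sigma)$ is the supremum of the operator norms of $\pi(\sigma)=\int\pi\dd\sigma$ over the nontrivial irreducible unitary representations $\pi$. For a discrete $\sigma$ we write $\sigma(g)=\sigma(\{g\})$ and $|\sigma|_s=(\sum_g|\sigma(g)|^s)^{1/s}$.

We use a standard reduction. If $\mu$ is a probability measure, $\tilde\mu=(\mu+\Vol)/2$ and $p<\infty$, then $W_p(\mu,\tilde\mu)\le2^{-1/p}W_p(\mu,\Vol)$. The triangle inequality gives
\begin{equation}\label{half}
W_p(\mu,\Vol)\ll W_p(\tilde\mu,\Vol).
\end{equation}

\section{Smoothing inequalities for $W_p$}\label{smoothingsection}

Fix $0<R_0<1/2$ smaller than the injectivity radius. Let $X$ be a random vector in $\mathfrak g$ with a smooth radial density, compactly supported in the open unit ball and positive on the closed ball of radius $1/2$. For $0<r\le R_0$, let $\eta_r$ be the density of $\exp(rX)$. Define $\xi_r(\exp Y)=\eta_r(\exp Y)Y/r$ for $|Y|<r$, and $\xi_r=0$ outside $B(e,r)$. Then $\eta_r$ is central and symmetric, $|\xi_r|\le\eta_r$, and the $j$th derivatives of both kernels are $O(r^{-d-j})$. Since $\int\xi_r=\mathbb EX=0$, we have $\mu*\xi_r=\mu^0*\xi_r$.

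Let $\mu$ be a positive measure of mass at most $1$. Moving each point $y$ along the curve $y\exp(rX)$ shows that
\begin{equation}\label{continuity}
W_p(\mu,\mu*\eta_r)\le r,\qquad \partial_r(\mu*\eta_r)+\mathrm{div}(\mu*\xi_r)=0 .
\end{equation}
For $f_r=\eta_r$ or $\xi_r$ we have
\begin{equation}\label{kernel}
\begin{split}
\|\mu^0*f_r\|_a&\ll q_a(\mu)\,r^{-d(1-1/a)}\qquad(1\le a\le2),\\
\|\mu^0*f_r\|_a&\ll q(\mu)\,r^{-d(1-1/a)}\qquad\ \,(2\le a\le\infty).
\end{split}
\end{equation}
The first line follows from the definition of $q_a$. The case $a=\infty$ follows from the rescaled Sobolev inequality $\|F\|_\infty\ll r^{-d/2}\sum_{j=0}^dr^j\|\nabla^jF\|_2$, with the derivatives placed on $f_r$. H\"older's inequality gives the remaining cases.

\subsection{Upper bounds}

Parts (a) and (c) of the next lemma are the usual comparison of $W_p$ with a negative Sobolev norm, as in \cite{PEY,BC}. The gain comes from (b), in which the exponent $a$ is smaller than $p$.

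\begin{lem}\label{smoothing}
Let $\mu$ be a positive measure of mass at most $1$, let $0<r_0<r_1\le R_0$, and assume that $u_r=\mu*\eta_r\ge1/2$ for $r_0\le r\le r_1$.
\begin{enumerate}
\item[(a)] If $1\le p\le\infty$, then $W_p(u_{r_0},u_{r_1})\le2\big\|\int_{r_0}^{r_1}\mu*\xi_r\dd r\big\|_p$.
\item[(b)] If $1<a<p<\infty$, then $W_p^p(u_{r_0},u_{r_1})\ll\int_{r_0}^{r_1}r^{p-1}\|\mu*\xi_r\|_a^a\dd r$.
\item[(c)] If $1\le p\le\infty$ and $r_1=R_0$, then $W_p(u_{R_0},\mu(G)\Vol)\ll\|\mu^0*\eta_{R_0}\|_p$. The right hand side is $\ll q(\mu)$, and also $\ll q_a(\mu)^{a/p}$ for $1\le a\le\min\{p,2\}$.
\end{enumerate}
\end{lem}

\begin{proof}
If smooth positive densities $v_t$ and smooth fields $J_t$ satisfy $\partial_tv_t+\mathrm{div}J_t=0$, then the flow of $J_t/v_t$ carries each $v_t$ to the later ones. For (a), let $v_t$, $0\le t\le1$, be the linear interpolation from $u_{r_0}$ to $u_{r_1}$, and take $J=\int_{r_0}^{r_1}\mu*\xi_r\dd r$. The velocity has norm at most $2\|J\|_p$ in $L^p(v_t)$, which proves (a).

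For (c), argue in the same way with $J=\nabla\Delta^{-1}(\mu^0*\eta_{R_0})$. The gradient of the Green function is integrable, so $\|J\|_p\ll\|\mu^0*\eta_{R_0}\|_p$. The last two bounds follow from \eqref{kernel} and $\|\mu^0*\eta_{R_0}\|_\infty\ll1$.

For (b), let $\Phi_r$ be the flow of $(\mu*\xi_r)/u_r$ started at time $r_0$. Let $h(r,x)$ be the speed of the trajectory $\Phi_r(x)$. Since $|\xi_r|\le\eta_r$, we have $h\le1$. Put $A(x)=\int_{r_0}^{r_1}r^{p-1}h(r,x)^a\dd r$. For every $t>0$, H\"older's inequality gives
\[ \int_{r_0}^{r_1}h\dd r\le t+A^{1/a}\Big(\int_t^\infty r^{-(p-1)/(a-1)}\dd r\Big)^{1-1/a}\ll t+A^{1/a}t^{1-p/a} . \]
Taking $t=A^{1/p}$ yields $\rho(x,\Phi_{r_1}(x))^p\ll A(x)$. It remains to integrate against $u_{r_0}$ and to note that
\[ \int h(r,\cdot)^au_{r_0}\dd\Vol=\int|\mu*\xi_r|^au_r^{1-a}\dd\Vol\le2^{a-1}\|\mu*\xi_r\|_a^a . \qedhere \]
\end{proof}

\begin{lem}\label{Ls}
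Let $\mu\ne\Vol$ be a probability measure, let $d'\le p\le d$, and put $s=1+p/d$ and $q_s=q_s(\mu)$. Then
\[ W_p^p(\mu,\Vol)\ll\begin{cases}
q_s^s\log(2+1/q_s) & \text{if } p>d',\\
q_s^s\log^p(2+1/q_s) & \text{if } p=d'.
\end{cases} \]
\end{lem}

\begin{proof}
We may assume that $q_s<R_0$, and by \eqref{half} that $\mu\ge\Vol/2$. By \eqref{kernel}, $\|\mu*\xi_r\|_s^s\ll q_s^sr^{-p}$. Take $r_0=q_s$ and $r_1=R_0$ in Lemma \ref{smoothing}. If $p>d'$, then $s<p$, and we use (b) with $a=s$. If $p=d'$, then $s=p$, and we use (a). In both cases the integral that appears is $\int_{r_0}^{r_1}\dd r/r$. By \eqref{continuity} and (c), the remaining costs $W_p^p(\mu,u_{r_0})$ and $W_p^p(u_{R_0},\Vol)$ are $O(q_s^s)$.
\end{proof}

\subsection{A lower bound}

\begin{lem}\label{local}
Let $\mu_0,\mu_1$ be measures of equal mass, and let $B_i=B(x_i,r_i)$ be finitely many disjoint balls with $\mu_0(B_i)=\mu_1(B_i)$. Let $D_i$ be the $W_p$ distance on $\mathbb R$ between the images of $\mu_0|_{B_i}$ and $\mu_1|_{B_i}$ under $\rho(x_i,\cdot)$. Then $W_p(\mu_0,\mu_1)\ge(\sum_iD_i^p)^{1/p}$, with a maximum if $p=\infty$.
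\end{lem}

\begin{proof}
Put $f_i=\min\{\rho(x_i,\cdot),r_i\}$. Along a geodesic, $f_i$ changes by at most the length spent in $B_i$. Hence $\sum_i|f_i(x)-f_i(y)|\le\rho(x,y)$, and so $\sum_i|f_i(x)-f_i(y)|^p\le\rho(x,y)^p$. Any coupling of $\mu_0,\mu_1$ induces a coupling of their images under $f_i$. On $\mathbb R$ the monotone coupling is optimal, and here it leaves the common atom at $r_i$ in place. The distance between these images is therefore $D_i$.
\end{proof}

\section{Spectral gaps}\label{gapsection}

\subsection{Proof of Theorem \ref{single}}

\begin{proof}[Proof of the upper bounds]
We may assume that $q$ is small, and for $p<\infty$ that $\nu\ge\Vol/2$. The case $p=d$ is contained in Lemma \ref{Ls}. If $2<p<d$, take $r_0=q^{2/d}$. By \eqref{continuity}, \eqref{kernel} and Lemma \ref{smoothing} (b), (c) with $a=2$,
\[ W_p^p(\nu,\Vol)\ll r_0^p+q^2\int_{r_0}^{R_0}r^{p-d-1}\dd r+q^p\ll q^{2p/d} . \]
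Smaller $p$ follow by monotonicity.

Let $d<p\le\infty$ and $r_1=Cq^{1/d}$. For a large constant $C$, \eqref{kernel} gives $\nu*\eta_r\ge1/2$ for $r\ge r_1$. Parts (a) and (c) show that
\[ W_p(\nu*\eta_{r_1},\Vol)\ll q\int_{r_1}^{R_0}r^{-d(1-1/p)}\dd r+q\ll q^{1/p+1/d} . \]
For $p=\infty$ we finish with \eqref{continuity}. For $p<\infty$, part (b) with $a=2$ and $r_0\to0$ gives $W_p^p(\nu,\nu*\eta_{r_1})\ll q^2r_1^{p-d}\ll q^{1+p/d}$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We may again assume that $q$ is small. One measure will work for all $p$. Put $\psi_r=cr^d(\eta_{r/2}-\eta_r)$, with a constant $c>0$ such that $|\psi_r|\le1$. Let $\pi$ be irreducible with Laplace eigenvalue $\lambda>0$. From $\|\pi(x)-I\|\le\sqrt\lambda\,\rho(e,x)$, $\int\psi_r=0$ and $\|\Delta\psi_r\|_1\ll r^{d-2}$ we get
\begin{equation}\label{psi}
\|\pi(\psi_r)\|\ll r^d\min\{r\sqrt\lambda,(r\sqrt\lambda)^{-2}\} .
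\end{equation}

Let $\delta$ be a small power of $2$, and let $r$ run through the powers of $2$ with $C\delta\le r\le\delta^{1/2}$, where $C$ is a large constant. Put $L=\delta/r^2$. The Rudin--Shapiro signs $\eps_j=\pm1$ satisfy $|\sum_{j<L}\eps_jz^j|\le\sqrt{2L}$ for $|z|=1$, see \cite{RU}. With an orthonormal basis $X_1,\dots,X_d$ of $\mathfrak g$, define
\[ \chi_r=\Big(\sum_{0\le j<L}\eps_j\delta_{\exp(8jrX_1)}\Big)*\dots*\Big(\sum_{0\le j<L}\eps_j\delta_{\exp(8jrX_d)}\Big) . \]
The spectral theorem gives $\|\pi(\chi_r)\|\le(2L)^{d/2}$.

The map $t\mapsto\exp(t_1X_1)\cdots\exp(t_dX_d)$ is $2$-bi-Lipschitz near $0$, and $Lr\le1/C$. Thus the $L^d$ atoms of $\chi_r$ are $4r$-separated, and their $r$-neighbourhood lies in a ball of radius $O(\delta/r)$. These radii sum to $O(1/C)$. We can therefore choose points $y_r$ on a minimizing geodesic such that the translates of these balls by $y_r$ are disjoint. Then
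\[ \nu=\Vol+\sum_r\delta_{y_r}*\chi_r*\psi_r \]
is a probability measure. Summing \eqref{psi} over $r$ gives $q(\nu)\ll\delta^{d/2}$, so we can choose $\delta\asymp q^{2/d}$ with $q(\nu)\le q$.

For each $r$ there are $L^d$ balls of radius $r$ on which $\nu-\Vol$ is a translate of $\pm\psi_r$, and all these balls are disjoint. Each has mass $\asymp r^d$, while $|\int\rho(e,\cdot)\psi_r\dd\Vol|\asymp r^{d+1}$. By H\"older's inequality, the corresponding $D_i$ in Lemma \ref{local} is $\gg r^{1+d/p}$. Hence $W_\infty(\nu,\Vol)\gg\delta^{1/2}$, and for $p<\infty$,
\[ W_p^p(\nu,\Vol)\gg\sum_r(\delta/r^2)^dr^{d+p}=\delta^d\sum_rr^{p-d} . \]
This has order $\delta^p$, $\delta^d\log(1/\delta)$ or $\delta^{(p+d)/2}$ according as $p<d$, $p=d$ or $p>d$.
\end{proof}

\subsection{Proof of Theorem \ref{symmetric}}

Interpolation gives $q_s(\nu^{*n})\ll q(\nu)^{(2-2/s)n}$, which in Lemma \ref{Ls} only reproduces the rate \eqref{borda}. Symmetry allows a better estimate. Its first step, symmetrization followed by convexity, is the device by which Gou\"ezel, Math\'eus and Maucourant \cite{GMM}, refining an argument of Ledrappier, compare the entropy and the spectral radius of a walk on a countable group. We combine it with a truncation in order to treat functions of mean zero.

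\begin{lem}\label{radius}
Under the assumptions of Theorem \ref{symmetric}, $\limsup_nq_s(\nu^{*n})^{1/n}\le\tau_s$ for $1<s\le2$.
\end{lem}

\begin{proof}
Let $s<2$, the case $s=2$ being clear. Write $Tf=\nu*f$, $\ell=e^{2\theta}$ and $a=2/s-1$, so that $\tau_s=\cosh(a\theta)/\cosh\theta$. As $\sinh(at)/\sinh t$ decreases on $(0,\infty)$, the quantity $\cosh(at)$ is a concave function of $\cosh t$. Its tangent at $t=\theta$ gives
\[ \cosh(at)\le A+B\cosh t\quad(t\in\mathbb R),\qquad A\tau_2+B=\tau_s . \]
Here $B=a\sinh(a\theta)/\sinh\theta\in(0,1)$, and $t=0$ shows that $A>0$.

Let $h\ge0$ with $\|h\|_s=1$, and let $K\ge1$. Put $\phi=h^{s-1}\min\{h,K\}^{2-s}$ and $F=\sqrt{h\phi}\le h$. Then $h=FV$ and $\phi=F/V$, where $V=\max\{1,F/K\}^a$. If $F(x)F(y)>0$, then $|\log(V(x)/V(y))|\le a|\log(F(x)/F(y))|$, and so
\[ \begin{split}
\frac{h(x)\phi(y)+h(y)\phi(x)}2&=F(x)F(y)\cosh\log\frac{V(x)}{V(y)}\\
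&\le AF(x)F(y)+B\,\frac{F(x)^2+F(y)^2}2 .
\end{split} \]
The resulting inequality is trivial if $F(x)F(y)=0$. Set $y=g^{-1}x$ and integrate against $\mathrm d\Vol(x)\dd\nu(g)$. Since $T$ is self-adjoint and $\langle TF,F\rangle\le\tau_2\|F\|_2^2+\|F\|_1^2$, we obtain
\begin{equation}\label{onestep}
\langle Th,\phi\rangle\le\tau_s\|F\|_2^2+A .
\end{equation}

Let $z$ be a point of largest modulus in the spectrum of $T$ on the mean zero subspace of $L^s$. By Gelfand's formula it suffices to show that $|z|\le\tau_s$. Suppose that $|z|>\tau_s$. As $z$ lies on the boundary of the spectrum, there are mean zero $f_j$ with $\|f_j\|_s=1$ and $\|Tf_j-zf_j\|_s\to0$.

Take $h=|f_j|$, so that $|z|h\le Th+|Tf_j-zf_j|$. Pair this with $\phi$, and use \eqref{onestep} and $\|\phi\|_{s/(s-1)}\le K^{2-s}$. For fixed $K$ and large $j$ we find $(|z|-\tau_s)\|F\|_2^2\le A+1$. Thus, with $C$ independent of $K$,
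\[ \|f_j1_{\{|f_j|\le K\}}\|_2\le C,\qquad\|f_j1_{\{|f_j|>K\}}\|_s\le CK^{1-2/s} . \]
Convolve both parts with $(\nu^{*m})^0$, which has norm at most $\tau_2^m$ on $L^2$ and at most $2$ on $L^s$. Letting $j\to\infty$ gives $|z|^m\le C\tau_2^m+2CK^{1-2/s}$. Now let $K\to\infty$ and then $m\to\infty$. We get $|z|\le\tau_2\le\tau_s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{symmetric}]
For $d'\le p\le d$, combine Lemmas \ref{Ls} and \ref{radius}. For $p<d'$, use $W_p\le W_{d'}$. For $p>d$, apply Theorem \ref{single} to $\nu^{*n}$.
\end{proof}

\section{The walks of Lubotzky, Phillips and Sarnak}\label{lpssection}

From now on $G=\mathrm{SO}(3)$, $\nu=\nu_\ell$, and $n$ is large. Let $S_k$ be the set of reduced words of length $k$, and let $H_k=S_k\cup S_{k-2}\cup\cdots$. We write $\mathbf 1_S$ for the counting measure on $S$, and call a linear combination of the $\mathbf 1_{S_k}$ \emph{radial}.

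\subsection{Radial measures}

Let $U_m(2\cos t)=\sin((m+1)t)/\sin t$ be the Chebyshev polynomials, with $U_{-1}=0$, and put $\mathcal A=\ell^{-1/2}\mathbf 1_{S_1}$. The relation $\mathbf 1_{S_1}*\mathbf 1_{H_m}=\mathbf 1_{H_{m+1}}+\ell\mathbf 1_{H_{m-1}}$ gives $U_m(\mathcal A)=\ell^{-m/2}\mathbf 1_{H_m}$. On mean zero functions, $\mathcal A$ is self-adjoint with spectrum in $[-2,2]$, where $|U_m|\le m+1$. Hence $q_2(\mathbf 1_{S_k})\ll(k+1)\ell^{k/2}$. As $q_1(\mathbf 1_{S_k})\ll\ell^k$, the Riesz--Thorin theorem gives
\begin{equation}\label{sphere}
q_a(\mathbf 1_{S_k})\ll(k+1)\ell^{k/a}\qquad(1\le a\le2).
\end{equation}

We recall the classical computation of $\nu^{*n}$. Since $x^n=\sum_{j\le n/2}\big(\binom nj-\binom n{j-1}\big)U_{n-2j}(x)$, a word of length $k=n-2i$ has mass
\begin{equation}\label{wk}
w_k=\frac1{(\ell+1)^n}\sum_{j=0}^i\bigg(\binom nj-\binom n{j-1}\bigg)\ell^j=\frac{\ell^i}{(\ell+1)^n}\binom ni\vartheta_{n,i},
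\end{equation}
where $(k+1)/(n+1)\le\vartheta_{n,i}\le1$. Words of the other parity have mass zero. For $1\le s\le2$, put $\beta_s=1/(1+\ell^{2/s-1})$ and $\alpha_s=1-2\beta_s$. By \eqref{wk} and Hoeffding's inequality,
\begin{equation}\label{binomial}
\ell^{k/s}w_k=\tau_s^n\binom ni\beta_s^i(1-\beta_s)^{n-i}\vartheta_{n,i}\le\tau_s^n\exp\Big(-\frac{(k-\alpha_sn)^2}{2n}\Big) .
\end{equation}
If $1<s<2$ and $i/n\to\beta_s$, then $\vartheta_{n,i}\to(1-\ell^{1-2/s})/(1-\ell^{-2/s})$ by dominated convergence in \eqref{wk}. The local central limit theorem then gives
\begin{equation}\label{Zsmall}
Z_n(s)\sim\frac{\ell+1}{\ell\sqrt s}\bigg(\frac{1-\ell^{1-2/s}}{1-\ell^{-2/s}}\bigg)^s\big(2\pi\beta_s(1-\beta_s)n\big)^{(1-s)/2}\tau_s^{sn}\qquad(1<s<2).
\end{equation}
Further, $\binom nj-\binom n{j-1}=\frac{n-2j+1}{n-j+1}\binom nj$ shows that $w_k\ll(k+1)\ell^{-k/2}n^{-3/2}\tau_2^n$, with the reverse inequality for $k\le1$. Using $Z_n(2)=\nu^{*2n}(e)$, we get
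\begin{equation}\label{Zlarge}
Z_n(2)\asymp n^{-3/2}\tau_2^{2n},\qquad|\nu^{*n}|_s\asymp n^{-3/2}\tau_2^n\quad(2<s\le\infty).
\end{equation}
The last assertion of Theorem \ref{main} thus follows from (i)--(iv).

The next lemma removes the factor $k+1$ from \eqref{sphere} at small scales. The idea of combining separation of short words with the Ramanujan bound through a trigonometric identity is due to Nestoridi and Sarnak \cite[Lemma 4.4]{NS}, who treat a single sphere in a Ramanujan graph of large girth. We need it for all radial measures.

\begin{lem}\label{sieve}
Let $\sigma$ be radial and supported on words of length at most $K$. If $f\in L^2$ vanishes outside $B(e,r)$, where $r\le R_0$, then
\[ \|\sigma^0*f\|_2\ll\Big(1+\frac K{\log(1/r)}\Big)^2|\sigma|_2\|f\|_2 . \]
\end{lem}

\begin{proof}
Write $\sigma=\sum_ka_k\ell^{-k/2}\mathbf 1_{S_k}=\sum_mb_mU_m(\mathcal A)$. Then $b_m=a_m-a_{m+2}/\ell$, so the Euclidean norms satisfy $|b|\asymp|a|\asymp|\sigma|_2$. Fix $f$, and put $f^0=f-\int f$, so that $\sigma^0*f=\sigma*f^0$. Let $C(J)$ be the least constant such that
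\[ \Big\|\sum_{m<J}b_mU_m(\mathcal A)*f^0\Big\|_2\le C(J)|b|\,\|f\|_2\qquad\text{for all }b. \]
Words of length less than $J$ are matrices with entries in $\ell^{-J}\mathbb Z$, so distinct ones are $\gg\ell^{-J}$ apart. Hence there is an integer $J_0\ge1$ with $J_0\gg\log(1/r)$ such that the translates of $B(e,r)$ by words of length less than $J_0$ are disjoint. For $\sigma$ supported on these words, $\|\sigma*f^0\|_2\le\|\sigma*f\|_2=|\sigma|_2\|f\|_2$. Thus $C(J_0)\ll1$.

With $V_J(2\cos t)=2\cos(Jt)$ we have
\[ U_{J+m}=V_JU_m+U_{J-m-2}\qquad(0\le m<J). \]
As $V_J(\mathcal A)$ has norm at most $2$ on mean zero functions, $C(2J)\le(1+2+1)C(J)$. The claim follows by iteration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{words}]
Only the upper bound for $2<p<3$ needs proof. Use \eqref{half}, and Lemma \ref{smoothing} (b), (c) with $a=2$ and $r_0=N^{-1/3}$. By Lemma \ref{sieve} and \eqref{sphere},
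\[ W_p^p(\nu_{\ell,k},\Vol)\ll N^{-p/3}+\frac1N\int_{N^{-1/3}}^{R_0}\Big(1+\frac{\log N}{\log(1/r)}\Big)^4r^{p-4}\dd r+\Big(\frac{\log N}{\sqrt N}\Big)^p . \]
Splitting the integral at $r=N^{-1/6}$ shows that this is $O(N^{-p/3})$.
\end{proof}

We also need a standard count of close pairs.

\begin{lem}\label{count}
For any $\eps>0$, the number of ordered pairs of distinct $g,h\in H_K$ with $\rho(g,h)\le r$ is $O_\eps(\ell^{(2+\eps)K}r^3)$.
\end{lem}

\begin{proof}
The word $g^{-1}h$ has length $2j$ with $1\le j\le K$. It is the rotation of an integer quaternion with $x_0^2+\dots+x_3^2=\ell^{2j}$ and $x_0\ge0$. Then $t=\ell^j-x_0$ is a positive integer, and $t\ll r^2\ell^j$. In particular, no word of length $2j$ is closer to $e$ than a constant times $\ell^{-j/2}$.

Choosing $x_1$ and using the divisor bound, we see that $x_1^2+x_2^2+x_3^2=t(2\ell^j-t)$ has $O_\eps((t\ell^j)^{1/2}\ell^{\eps j})$ solutions. Summing over $t$ leaves $O_\eps(\ell^{(2+\eps)j}r^3)$ possibilities for $g^{-1}h$. In the Cayley tree, $g^{-1}$ is within distance $K$ of both $e$ and $g^{-1}h$, and hence within $K-j$ of their midpoint. This leaves $O(\ell^{K-j})$ choices of $g$. Summation over $j$ finishes the proof.
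\end{proof}

\subsection{The range $p<3/2$}

Put $\Lambda=|\nu^{*n}|_{3/2}$, so that $\Lambda\asymp n^{-1/6}\tau_{3/2}^n$ by \eqref{Zsmall}. We begin with a weak type estimate, proved by a decomposition in the style of Calder\'on and Zygmund.

\begin{lem}\label{weak}
Let $\sigma$ be the restriction of $\nu^{*n}$ to a union of sets $S_k$, let $0<R<R_0$, and put $E=\int_R^{R_0}\sigma*\xi_r\dd r$. Then $\Vol\{|E|>t\}\ll(\Lambda/t)^{3/2}$ for $t\ge\Lambda$, uniformly in $\sigma$ and $R$.
\end{lem}

\begin{proof}
For each atom $g$ put $R_g=(\sigma(g)/t)^{1/2}$. Let $\sigma_r$ be the restriction of $\sigma$ to the atoms with $R_g<r$, which is again radial. The field $E'=\int_R^{R_0}\sigma_r*\xi_r\dd r$ agrees with $E$ outside $\bigcup_gB(g,R_g)$, a set of volume $\ll(\Lambda/t)^{3/2}$. By Chebyshev's inequality it suffices to prove that $\|E'\|_2^2\ll t^{1/2}\Lambda^{3/2}$.

Since $\mathrm{SO}(3)$ has constant curvature, $\eta_r$ depends only on the distance to $e$. Integration along rays gives $\xi_r=r\nabla\zeta_r$, where $\zeta_r$ vanishes outside $B(e,r)$, $|\zeta_r|\ll r^{-3}$ and $|\Delta\zeta_r|\ll r^{-5}$. Put $A(r)=(1+n/\log(1/r))^2r^{-3/2}|\sigma_r|_2$. For $r\le r'$, Lemma \ref{sieve} gives
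\[ |\langle\sigma_r*\xi_r,\sigma_{r'}*\xi_{r'}\rangle|=rr'|\langle\sigma_r^0*\zeta_r,\sigma_{r'}^0*\Delta\zeta_{r'}\rangle|\ll\frac r{r'}A(r)A(r') . \]
By Young's inequality for the measure $\mathrm dr/r$,
\[ \|E'\|_2^2\ll\int_R^{R_0}rA(r)^2\dd r=\int_R^{R_0}\Big(1+\frac n{\log(1/r)}\Big)^4\sum_{g:\,R_g<r}\sigma(g)^2\,\frac{\mathrm dr}{r^2} . \]
Fix $c>0$ with $e^c\tau_2^2<\tau_{3/2}^2$. The range $r\le e^{-cn}$ contributes $\ll\sum_g\sigma(g)^2/R_g\le t^{1/2}\Lambda^{3/2}$. The remaining range contributes $\ll n^4e^{cn}Z_n(2)\ll\Lambda^2\le t^{1/2}\Lambda^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i)]
For $p<3/2$, Lemma \ref{weak} with $\sigma=\nu^{*n}$ gives $\|E\|_p\ll\Lambda$. Also $q(\nu^{*n})=\tau_2^n\ll\Lambda$. The upper bound follows from \eqref{half} and Lemma \ref{smoothing} (a), (c) on letting $R\to0$.

It remains to show that $W_1(\nu^{*n},\Vol)\gg\Lambda$. Let $I$ be the set of $k\equiv n\pmod2$ with $|k-\alpha_{3/2}n|\le\sqrt n$. Put $r_k=n^{-1/6}\ell^{-k/3}$, so that $\ell^kr_k^3=n^{-1/2}$. By the equality in \eqref{binomial},
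\begin{equation}\label{wr}
w_k\ll\Lambda r_k^2\quad\text{for all }k,\qquad w_k\asymp\Lambda r_k^2\quad\text{for }k\in I .
\end{equation}
For $k\in I$ we have $\log(1/r_k)\gg n$, so the first factor in Lemma \ref{sieve} is bounded at these scales.

We first show that the sets $A_k=\bigcup_{g\in S_k}B(g,r_k/2)$, $k\in I$, cover a fixed proportion of $G$. The function $h_k=r_k^3\,\mathbf 1_{S_k}*\eta_{r_k/4}*\eta_{r_k/4}$ vanishes outside $A_k$, and has integral $\asymp n^{-1/2}$. Convolutions with the $\eta_r$ are commuting self-adjoint contractions of $L^2$. Hence for $k\le j$ in $I$, Lemma \ref{sieve} gives
\[ |\mathrm{Cov}(h_k,h_j)|\le r_k^3r_j^3\,\|\mathbf 1_{S_k}^0*\eta_{r_k/4}\|_2\,\|\mathbf 1_{S_j}^0*\eta_{r_k/4}\|_2\ll n^{-1/2}\ell^{(k-j)/2} . \]
Thus $h=\sum_{k\in I}h_k$ satisfies $\int h\asymp1$ and $\int h^2\ll1$. By the Cauchy--Schwarz inequality, $\Vol(\bigcup_{k\in I}A_k)\ge c_0$ with a constant $c_0>0$.

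Let $L$ be a large constant. Given $k\in I$, write $\nu^{*n}=\sigma_1+\sigma_2$, where $\sigma_1$ is the part on words of length at most $k+L$. By \eqref{wr}, we have $\sigma_1*\eta_{r_k}\ge c_1\Lambda/r_k$ on $A_k$. Summing geometric series in \eqref{wr} and using Lemma \ref{sieve}, we also get
\[ \sigma_1(G)\ll\frac{\ell^{L/3}}{\sqrt n}\cdot\frac\Lambda{r_k},\qquad
\|\sigma_2^0*\eta_{r_k}\|_2^2\ll\frac{|\sigma_2|_2^2}{r_k^3}\ll\frac{\ell^{-L/3}}{\sqrt n}\Big(\frac\Lambda{r_k}\Big)^2 , \]
with constants independent of $L$. For large $n$ it follows that
\begin{equation}\label{excess}
(\nu^{*n})^0*\eta_{r_k}=\sigma_1*\eta_{r_k}-\sigma_1(G)+\sigma_2^0*\eta_{r_k}\ge\frac{c_1\Lambda}{2r_k}
\end{equation}
on $A_k$, outside a set of volume $\ll\ell^{-L/3}n^{-1/2}$. Choose $L$ so that these exceptional sets have total volume at most $c_0/2$.

Every point of a set of volume at least $c_0/2$ now satisfies \eqref{excess} for some $k\in I$. The Vitali covering lemma provides disjoint balls $B(x_i,t_i)$ with $\sum_it_i^3\gg1$ such that \eqref{excess} holds at $x_i$ with $r_k=t_i$. The function $f(y)=\sum_it_i^4\eta_{t_i}(y^{-1}x_i)$ has $|\nabla f|\ll1$. Therefore
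\[ W_1(\nu^{*n},\Vol)\gg\int f\dd(\nu^{*n})^0=\sum_it_i^4\big((\nu^{*n})^0*\eta_{t_i}\big)(x_i)\gg\Lambda . \qedhere \]
\end{proof}

\subsection{The range $p\ge3/2$}

\begin{proof}[Proof of Theorem \ref{main} (ii)--(iv)]
Put $s=\min\{1+p/3,2\}$, $M=\ell^{\alpha_sn}$ and $w=\tau_s^nM^{-1/s}$. With $\ell=e^{2\theta}$ and $\theta_s=(2/s-1)\theta$ we have $\alpha_s=\tanh\theta_s$. Hence $Mw=e^{-\kappa n}$, where
\[ \kappa=\log\cosh\theta-\log\cosh\theta_s-(\theta-\theta_s)\tanh\theta_s . \]
This is positive since $\log\cosh$ is strictly convex, and for $p=3/2$ it is the constant in (ii). Let $D$ be the claimed asymptotic value of $W_p(\nu^{*n},\Vol)$. By \eqref{Zsmall} and \eqref{Zlarge},
\[ D=n^{O(1)}\gamma_p^n=n^{O(1)}M^{1/p}w^{1/p+1/3} . \]
Note that $M=1$ if $p\ge3$.

Fix $0<\delta\le\kappa/2$, and define $R$ by
\[ MR^3=e^{-\delta n},\qquad\text{so that}\qquad w/R^3=e^{-(\kappa-\delta)n} . \]
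Then fix $\eps>0$, small in terms of $\delta$, $p$ and $\ell$. The constants in $O(\eps n)$ below do not depend on $\eps$ or $\delta$, and $n$ is large in terms of both.

\medskip
\noindent\textit{Step 1: the relevant word lengths.} Let $\sigma$ be the restriction of $\nu^{*n}$ to the lengths $k$ with $|k-\alpha_sn|\le\eps n$, and let $\sigma'=\nu^{*n}-\sigma$. By \eqref{binomial} and Stirling's formula, $\sigma$ has $Me^{O(\eps n)}$ atoms, each of mass $we^{O(\eps n)}$. In particular $b=\sigma'(G)\to1$. By \eqref{sphere} and \eqref{binomial},
\begin{equation}\label{window}
q_a(\sigma)\le wM^{1/a}e^{O(\eps n)}\quad(1\le a\le2),\qquad q_s(\sigma')+|\sigma'|_s\ll n^2e^{-\eps^2n/2}\tau_s^n .
\end{equation}
Apply Lemma \ref{Ls} to $\sigma'/b$ if $p\le3$, and Theorem \ref{single} if $p>3$. This gives $W_p(\sigma',b\Vol)=o(D)$. The probability measure $\mu=\sigma+b\Vol$ therefore satisfies $W_p(\nu^{*n},\mu)=o(D)$.

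\medskip
\noindent\textit{Step 2: scales larger than $R$.} We apply Lemma \ref{smoothing} to $\mu$ with $r_0=R$ and $r_1=R_0$, noting that $\mu^0=\sigma^0$. If $p\ge3$, then (a), (c), \eqref{kernel} and \eqref{window} give
\[ W_p(\mu*\eta_R,\Vol)\ll q(\sigma)R^{3/p-2}\le e^{O(\eps n)}w^{1/p+1/3}(w/R^3)^{2/3-1/p}=o(D) . \]
If $3/2<p<3$, take $a$ to be the midpoint of $s$ and $\min\{p,2\}$. Then (b) and (c) give
\[ W_p^p(\mu*\eta_R,\Vol)\ll q_a(\sigma)^aR^{3(s-a)}\le e^{O(\eps n)}Mw^s(w/R^3)^{a-s}=o(D^p) . \]
If $p=3/2$, let $E$ be as in Lemma \ref{weak}. We have $\|E\|_2\ll q(\sigma)R^{-1/2}\le\Lambda e^{\delta n}$. Using Lemma \ref{weak} for $\Lambda\le t\le\Lambda e^{4\delta n}$, and this $L^2$ bound for larger values of $|E|$, we get $\|E\|_{3/2}^{3/2}\ll\delta n\Lambda^{3/2}$. Also $q(\sigma)\ll n^2\tau_2^n\ll\Lambda$ by \eqref{sphere} and \eqref{binomial}. Thus (a) and (c) give
\begin{equation}\label{critical}
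W_{3/2}(\mu*\eta_R,\Vol)\ll\delta^{2/3}D ,
\end{equation}
with a constant independent of $\delta$ and $\eps$.

\medskip
\noindent\textit{Step 3: crowded atoms.} Call an atom of $\sigma$ crowded if another one lies within distance $2R$, and isolated otherwise. Write $\sigma=\sigma_{\mathrm c}+\sigma_{\mathrm i}$ accordingly, and put
\[ \mu'=\sigma_{\mathrm i}+\sigma_{\mathrm c}*\eta_R+b\Vol . \]
We claim that $W_p(\mu,\mu')=o(D)$. By Lemma \ref{count}, the number of ordered pairs of distinct atoms within distance $2R$ is at most
\[ M^2R^3e^{O(\eps n)}\le Me^{-3\delta n/4} . \]
This also bounds the number of crowded atoms. If $p\ge3$, there are none.

Let $p<3$. For $r\le R$, let $N_r(x)$ be the number of crowded atoms in $B(x,r)$. Then $\int N_r^s\le\int N_r^2\ll r^3Me^{-3\delta n/4}$. Since $|\sigma_{\mathrm c}*\xi_r|\ll we^{O(\eps n)}r^{-3}N_r$, we obtain
\begin{equation}\label{crowded}
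\|\sigma_{\mathrm c}*\xi_r\|_s^s\ll e^{-\delta n/2}Mw^sr^{-p},\qquad|\sigma_{\mathrm c}|_s^s\le e^{-\delta n/2}Mw^s .
\end{equation}
Apply Lemma \ref{smoothing} to $\sigma_{\mathrm c}+b\Vol$ with $r_0=DR$ and $r_1=R$, using (b) with $a=s$ if $p>3/2$, and (a) if $p=3/2$. Together with \eqref{continuity} this gives
\[ W_p^p(\mu,\mu')\ll(DR)^p+n^pe^{-\delta n/2}Mw^s=o(D^p), \]
as claimed. For all $p\ge3/2$, \eqref{window} and \eqref{crowded} also show that
\begin{equation}\label{norms}
|\sigma_{\mathrm i}|_{1+p/3}\sim|\nu^{*n}|_{1+p/3} ,
\end{equation}
because the right hand side is $n^{O(1)}\tau_s^n$ and $|\cdot|_{1+p/3}\le|\cdot|_s$.

\medskip
\noindent\textit{Step 4: the main term.} It remains to compute $W_p(\mu',\mu*\eta_R)$. These two measures agree outside the disjoint balls $B(g,R)$ around the isolated atoms. On such a ball they equal
\[ m\delta_g+b\Vol\qquad\text{and}\qquad m\delta_g*\eta_R+b\Vol,\qquad\text{where }m=\sigma(g) . \]
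As $G$ has constant curvature, both are spherically symmetric about $g$. The monotone coupling of their radial parts therefore lifts to a coupling along geodesic rays with the same cost. Thus equality holds in Lemma \ref{local}:
\begin{equation}\label{sum}
W_p(\mu',\mu*\eta_R)=\Big(\sum_{g\text{ isolated}}D_g^p\Big)^{1/p},
\end{equation}
with a maximum if $p=\infty$.

Let $V(r)=\Vol(B(e,r))$ and $\omega=4\pi/3$. The two radial distribution functions are $m+bV(r)$ and $m\Pr(R|X|\le r)+bV(r)$. Their total mass is $mx_*$, where
\[ x_*=1+bV(R)/m=e^{(\kappa-\delta)n+O(\eps n)} . \]
At level $mx$, $0<x<x_*$, their quantiles are $V^{-1}(m(x-1)_+/b)$ and $r=V^{-1}(m(x-y)/b)$, where $y=y(x)=\Pr(R|X|\le r)$. Here $0\le y\le\min\{x,1\}$ and $y\ll(r/R)^3\ll x/x_*$. Since $(V^{-1})'(v)\sim\frac13\omega^{-1/3}v^{-2/3}$ as $v\to0$, the difference of the quantiles is
\[ (1+o(1))(m/\omega)^{1/3}Q(x),\qquad Q(x)=(x-y)^{1/3}-(x-1)_+^{1/3}, \]
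uniformly in $x$ and $g$. Consequently, uniformly in $g$,
\[ D_g\sim\omega^{-1/3}m^{1/p+1/3}\|Q\|_{L^p(0,x_*)} . \]

The function $Q$ is nonnegative, is bounded by $Q_0(x)=x^{1/3}-(x-1)_+^{1/3}$, and tends to $Q_0$ uniformly on bounded intervals. If $3/2<p<\infty$, then $Q_0\in L^p$, and dominated convergence gives $D_g^p\sim c_pm^{1+p/3}$. If $p=\infty$, then $\max Q_0=Q_0(1)=1$ gives $D_g^3\sim m/\omega$. In view of \eqref{norms}, \eqref{sum} and Steps 1--3, this proves (iii) and (iv).

Finally, let $p=3/2$. For $x\ge2$ we have $Q(x)=\frac13x^{-2/3}(1+O(1/x+x/x_*))$, so
\[ \int_0^{x_*}Q^{3/2}\dd x=3^{-3/2}\log x_*+O(1) . \]
As $\omega^{-1/2}3^{-3/2}=1/(6\sqrt\pi)$, relations \eqref{norms} and \eqref{sum} yield
\[ W_{3/2}^{3/2}(\mu',\mu*\eta_R)=\frac{(\kappa-\delta+O(\eps))\,n}{6\sqrt\pi}\,Z_n(3/2) . \]
With \eqref{critical} and Steps 1 and 3, we obtain $W_{3/2}(\nu^{*n},\Vol)=(1+O(\delta^{2/3}))D$ for all large $n$. Since $\delta$ can be arbitrarily small, (ii) follows.
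\end{proof}

\end{document}
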